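\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bu}{{\bf u}}
\newcommand{\br}{{\bf r}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bz}{{\bf z}}

\begin{document}

\title{Counting stationary points of the constrained least-square loss function by their residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the exact formulas of Fyodorov and Tublin for the mean density of Lagrange multipliers in the random Oblique Procrustes Problem. Labelling the stationary points by their residuals reduces the count to an explicit change of variables. Neither the Kac-Rice formula nor the joint law of Wishart eigenvalues is needed.
\end{abstract}

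\section{Introduction}

Factor analysis leads to the following classical fitting problem.\\[0.5ex]
{\sf Oblique Procrustes Problem} \cite{Browne}: {\it Given an $M\times N$ matrix $A$ and a target matrix of the same size, bring $AX$ as near as possible to the target, using square matrices $X$ whose columns have a prescribed length.}\\[0.5ex]
The columns decouple, and each of them minimizes a loss function
\be\label{loss}
H(\bx)=\frac12\|A\bx-\bb\|^2,\qquad \|\bx\|^2=N .
\ee
Its stationary points on the sphere were studied by Browne \cite{Browne}, and later in numerical analysis \cite{Gander,GolubMatt}. They are the solutions of
\be\label{Lagr}
A^T(A\bx-\bb)=\lambda\bx,\qquad \|\bx\|^2=N,
\ee
where $\lambda\in\R$ is the Lagrange multiplier.

For random $A$ and $\bb$ the function $H$ is a random landscape. The mean number of stationary points of such landscapes is usually found by combining the Kac-Rice formula with random matrix theory, see \cite{Fyo04,ABC,FLD}. Fyodorov and Tublin \cite{FT1} did this for the following model, which we adopt. Let $M>N\ge1$, let the entries of $A$ be independent normal variables with mean zero and variance $1/N$, and let $\bb=\sigma\xi$, where $\sigma>0$ and $\xi$ is a standard normal vector in $\R^M$ independent of $A$. Their main result is an exact expression for the mean density of the multipliers, for all $M,N,\sigma$ and both signs of $\lambda$. It was announced in \cite{FT1} and derived in \cite{FT2}; see \cite{Vivo} for an introduction to the model.

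The derivation in \cite{FT2} evaluates the Kac-Rice integral for the $N+1$ equations (\ref{Lagr}), which involves delta-functions and a bordered determinant, by means of the theory of the Wishart ensemble. One could instead adapt the Kac-Rice computations for non-Gaussian landscapes in \cite{MBB,MS}. That requires checking the hypotheses of the formula, conditioning the Hessian on a vanishing gradient, and then relating its mean absolute determinant to the eigenvalue density.

The proof below avoids these steps by two observations. First, the residual $A\bx-\bb$ and the sign of $\lambda$ determine $\lambda$, $\bx$ and $\bb$ explicitly. So we may integrate over the residual instead of over $\bb$, with nothing left to condition on. Second, the one average that we do not compute is independent of $\sigma$. It can therefore be read off at $\sigma=0$, where the multipliers are the eigenvalues of $A^TA$.

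Several ingredients have precedents. Averaging the number of critical points of a distance function through a parametrization and its Jacobian is the double counting of \cite{DHOST,DH}, and it rests on the same theorem of calculus as the Kac-Rice formula. Passing to the residual is a duality of the kind studied in \cite{Toland}. The block form (\ref{block}) is the first step in the bidiagonalization of a Gaussian matrix \cite{Silverstein}. The link between mean absolute determinants and eigenvalue densities is well known \cite{Fyo04,ABC}; here it comes out of the proof.

\section{Qualitative considerations and the method of residuals.}

Put $G=\sqrt N A$, $\bu=\bx/\sqrt N$ and $\ell=N\lambda$. The entries of $G$ are standard normal, and Eq.(\ref{Lagr}) becomes
\be\label{stat}
G^T(G\bu-\bb)=\ell\,\bu,\qquad \|\bu\|=1 .
\ee
The determinant and the discriminant of $G^TG$ are nonzero polynomials in $G$. Hence $G^TG$ almost surely has distinct eigenvalues $0<w_1<\dots<w_N$, with orthonormal eigenvectors $\bv_i$. Given $G$, the numbers $a_i=\xi^TG\bv_i$ are independent nondegenerate normal variables, so almost surely none vanishes. Eq.(\ref{stat}) reads $(w_i-\ell)\,\bv_i^T\bu=\sigma a_i$, and the stationary points correspond one-to-one to the real roots of
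\be\label{secular}
\sum_{i=1}^N\frac{a_i^2}{(w_i-\ell)^2}=\frac1{\sigma^2}.
\ee
Clearing denominators shows that there are at most $2N$ roots. Almost surely $\ell=0$ is not among them, since $\sum a_i^2/w_i^2$ has a continuous distribution.

Now let $\sigma\to0$ with $G$ and $\xi$ fixed. For small $\eta>0$ the left-hand side of Eq.(\ref{secular}) is finite at $w_i\pm\eta$ and blows up at $w_i$. So for all sufficiently small $\sigma$ each of the $2N$ intervals $(w_i-\eta,w_i)$, $(w_i,w_i+\eta)$ contains a root, and these are all the roots. Thus exactly two roots tend to each $w_i$, as noted in \cite{FT1}. Writing $\sum_{st}$ for the sum over stationary points, we get by bounded convergence
\be\label{zeronoise}
\lim_{\sigma\to0}\E\sum_{st}f(\ell)=2\,\E\sum_{i=1}^Nf(w_i)
\ee
for every bounded continuous $f$.

Let ${\cal N}_{st}(I)$ be the number of stationary points with $\lambda\in I$. Let $\rho_N(\lambda)$ be the mean eigenvalue density of the Wishart matrix $A^TA$, normalized to total mass $N$, and set
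\[
\nu=\frac{M-N}2,\qquad \delta=\frac12\ln(1+\sigma^2).
\]
About the Bessel-Macdonald function we need only its integral representation and leading asymptotics \cite[10.32.9, 10.40.2]{DLMF}:
\be\label{K}
K_\nu(y)=\frac12\int_{-\infty}^{\infty}e^{\nu\theta-y\cosh\theta}\,d\theta\quad(y>0),\qquad
K_\nu(y)\sim\sqrt{\frac{\pi}{2y}}\,e^{-y}\quad(y\to\infty).
\ee

\medskip\noindent
{\bf Theorem} (Fyodorov and Tublin \cite{FT1,FT2}). {\it Let $M>N\ge1$ and $\sigma>0$. Then $\E\,{\cal N}_{st}(I)=\int_Ip(\lambda)\,d\lambda$ for every Borel set $I\subset\R$, where for $\lambda>0$
\be\label{pos}
p(\lambda)=2\sqrt{\frac{N\lambda}{\pi}}\;\frac{e^{-\frac{M+N-1}2\delta}}{\sqrt{\sinh\delta}}\;
e^{\frac{N\lambda}2\coth\delta}\,K_\nu\!\left(\frac{N\lambda}{2\sinh\delta}\right)\rho_N(\lambda),
\ee
and for $\lambda<0$
\be\label{neg}
\begin{split}
p(\lambda)={}&\frac{N!\,N^{\nu}}{2^{(M+N-3)/2}\,\Gamma(\frac N2)\Gamma(\frac M2)}\;
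\frac{e^{-\frac{M+N-1}2\delta}}{\sqrt{\sinh\delta}}\;e^{-\frac{N|\lambda|}2(\coth\delta-1)}\,|\lambda|^{\nu}\\
&\times K_\nu\!\left(\frac{N|\lambda|}{2\sinh\delta}\right)\sum_{j=0}^{N-1}\binom{M-1}{N-1-j}\frac{(N|\lambda|)^j}{j!}.
\end{split}
\ee}

\subsection{Proof of the Theorem.}

We use the change of variables formula in its form for maps that need not be injective \cite[Theorem 3.2.5]{Federer}: if $U\subset\R^M$ is open, $\Phi:U\to\R^M$ is any $C^1$ map and $h\ge0$ is Borel, then
\be\label{area}
\int_{\R^M}\sum_{\br\in\Phi^{-1}(\bb)}h(\br)\,d\bb=\int_Uh(\br)\,|\det\Phi'(\br)|\,d\br .
\ee

\subsubsection{From the target vector to the residual}

In terms of the residual $\br=G\bu-\bb$, Eq.(\ref{stat}) says that $G^T\br=\ell\bu$ with $\|\bu\|=1$. If $\ell\ne0$ has sign $\varepsilon$, this is solved by
\be\label{param}
\ell=\varepsilon\|G^T\br\|,\qquad \bu=\frac{G^T\br}{\ell},\qquad \bb=\Phi_\varepsilon(\br):=G\bu-\br .
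\ee
Conversely, for any $\br$ with $G^T\br\ne0$ these formulas give a solution of Eq.(\ref{stat}) with residual $\br$. So the stationary points whose multiplier has sign $\varepsilon$ are in bijection with the preimages of $\bb$ under $\Phi_\varepsilon$. This map is smooth on the open set $\{G^T\br\neq0\}$, which has full measure, and
\[
\Phi_\varepsilon'(\br)=\ell^{-1}G(I_N-\bu\bu^T)G^T-I_M .
\]
Let $\varphi$ be the density of $\bb$ and let $f\ge0$ be Borel. Apply Eq.(\ref{area}) with $h=f(\ell)\,\varphi(\Phi_\varepsilon)$ and average over $G$. By Tonelli's theorem,
\be\label{count}
\E\sum_{st}f(\ell)=\sum_{\varepsilon=\pm1}\int_{\R^M}\E_G\Big\{f(\ell)\,\varphi\big(\Phi_\varepsilon(\br)\big)\,|\det\Phi'_\varepsilon(\br)|\Big\}\,d\br .
\ee

\subsubsection{Two rotations}

Write $c_n=(2\pi)^{-n/2}|S^{n-1}|=2^{1-n/2}/\Gamma(n/2)$. The expression in braces is unchanged when $(G,\br)$ is replaced by $(OGQ,O\br)$ with $O,Q$ orthogonal. Using $O$ and the invariance of the law of $G$, we may take $\br=t\,{\bf e}_1$ with $t>0$ and replace $d\br$ by $(2\pi)^{M/2}c_M\,t^{M-1}dt$.

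The first row of $G$ is then $g\bu^T$, where $g$ is $\varepsilon$ times its length, and $\ell=gt$. Choose $Q$, depending only on this row and on $\varepsilon$, with $Q{\bf e}_1=\bu$. Multiplication by $Q$ preserves the law of the other rows, so we may take
\be\label{block}
G=\begin{pmatrix}g&0\\ \bz&B\end{pmatrix},\qquad \bu={\bf e}_1 .
\ee
Here $g$, $\bz$ and $B$ are independent, and $\bz\in\R^{M-1}$ and $B\in\R^{(M-1)\times(N-1)}$ have independent standard normal entries. After the sum over $\varepsilon$, the variable $g$ runs over $\R$ with weight $c_N|g|^{N-1}e^{-g^2/2}$, the $\chi_N$ density on each half-line. Now
\[
\Phi_\varepsilon=\begin{pmatrix}g-t\\ \bz\end{pmatrix},\qquad
\Phi'_\varepsilon=\begin{pmatrix}-1&0\\0&\ell^{-1}BB^T-I_{M-1}\end{pmatrix}.
\]
The first involves only $\bz$ and the second only $B$, so the two averages separate. A Gaussian integral and the identity $\det(I-XY)=\det(I-YX)$ give
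\[
\E_{\bz}\,\varphi(\Phi_\varepsilon)=\frac{e^{-(g-t)^2/2\sigma^2}}{(2\pi)^{M/2}\,\sigma\,(1+\sigma^2)^{(M-1)/2}},\qquad
\E_B|\det\Phi'_\varepsilon|=\frac{D(gt)}{|gt|^{N-1}},
\]
where
\[
D(\ell)=\E\,\big|\det(B^TB-\ell I_{N-1})\big|
\]
is a continuous function that does not depend on $\sigma$ (for $N=1$ it equals $1$). The powers of $|g|$ cancel, and Eq.(\ref{count}) becomes
\be\label{gt}
\E\sum_{st}f(\ell)=\frac{c_Mc_N}{\sigma(1+\sigma^2)^{\frac{M-1}2}}\int_0^\infty\!dt\int_{-\infty}^\infty\!dg\;
f(gt)\,D(gt)\,t^{2\nu}\,e^{-\frac{g^2}2-\frac{(g-t)^2}{2\sigma^2}} .
\ee

\subsubsection{The Bessel function}

Substitute $g=\ell/t$ and $t^2=|\ell|e^{\delta+\theta}$, so that $dg\,dt=\frac12\,d\ell\,d\theta$. Since $1+\sigma^2=e^{2\delta}$ and $\sigma^2=2e^\delta\sinh\delta$,
\[
\frac{g^2}2+\frac{(g-t)^2}{2\sigma^2}=\frac{e^{2\delta}g^2+t^2-2\ell}{2\sigma^2}
=\frac{|\ell|\cosh\theta}{2\sinh\delta}-\frac\ell2(\coth\delta-1).
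\]
The integral over $\theta$ is the one in Eq.(\ref{K}). Hence $\E\sum_{st}f(\ell)=\int f(\ell)\,q_\delta(\ell)\,d\ell$, where for both signs of $\ell$
\be\label{master}
q_\delta(\ell)=\frac{c_Mc_N}{\sqrt2}\;\frac{e^{-\frac{M+N-1}2\delta}}{\sqrt{\sinh\delta}}\;|\ell|^\nu\,e^{\frac\ell2(\coth\delta-1)}\,
K_\nu\!\left(\frac{|\ell|}{2\sinh\delta}\right)D(\ell).
\ee
In the original variable, $p(\lambda)=Nq_\delta(N\lambda)$. It remains to identify $D$.

\subsubsection{The mean determinant}

Let $\ell<0$. By the Cauchy-Binet formula, the coefficient of $|\ell|^{N-1-k}$ in $\det(B^TB+|\ell|I_{N-1})$ is the sum of the squares of all $k\times k$ minors of $B$. Each minor has mean square $k!$, because the $k!$ terms of its expansion are orthonormal. Therefore
\[
D(\ell)=\sum_{k=0}^{N-1}\binom{M-1}k\binom{N-1}k\,k!\,|\ell|^{N-1-k}
=(N-1)!\sum_{j=0}^{N-1}\binom{M-1}{N-1-j}\frac{|\ell|^j}{j!},
\]
and Eq.(\ref{master}) is Eq.(\ref{neg}).

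Let $\ell>0$, and send $\delta\to0$ in Eq.(\ref{master}). By the asymptotics in Eq.(\ref{K}) and $\coth\delta-1/\sinh\delta\to0$,
\[
q_\delta(\ell)\;\longrightarrow\;q_0(\ell):=\frac{c_Mc_N}{\sqrt2}\,\sqrt\pi\;\ell^{\nu-1/2}e^{-\ell/2}D(\ell)
\]
uniformly on compact subsets of $(0,\infty)$. Testing against continuous $f$ with compact support in $(0,\infty)$, Eq.(\ref{zeronoise}) shows that $q_0$ is twice the mean density of the $w_i$. That is, $Nq_0(N\lambda)=2\rho_N(\lambda)$. Hence
\[
p(\lambda)=2\rho_N(\lambda)\,\frac{q_\delta(N\lambda)}{q_0(N\lambda)} .
\]
In this ratio $D$ and $c_Mc_N$ cancel, and what is left is Eq.(\ref{pos}). The Theorem is proved. \hfill$\square$

\subsection{The Morse index and the value of the loss.}

The same proof gives two refinements. The Morse index of a stationary point is the number of negative directions of $G^TG-\ell I_N$ on $\bu^\perp$. It is invariant under the two rotations, and in the coordinates (\ref{block}) it is the index of $B^TB-\ell I_{N-1}$. Counting only points of index $k$ therefore replaces $D$ by the same expectation restricted to index $k$, which is again independent of $\sigma$. As $\sigma\to0$, the two points with $\ell\to w_{k+1}$ approach $\pm\bv_{k+1}$, where the Hessian is nondegenerate and has index $k$. Consequently, {\it the density of positive multipliers of index $k$ is given by Eq.(\ref{pos}) with $\rho_N$ replaced by the probability density of the $(k+1)$-th smallest eigenvalue of $A^TA$.} This is a Wishart counterpart of the formulas of \cite{ABC} for Gaussian landscapes.

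The loss is $H=t^2/2$, and $f$ in Eq.(\ref{gt}) may depend on $t$ as well. So {\it under the mean counting measure, and given the multiplier $\lambda$ and the index, the loss $H>0$ has density proportional to}
\[
H^{\nu-1}\exp\left(-\frac H{\sigma^2}-\frac{(1+\sigma^2)N^2\lambda^2}{4\sigma^2H}\right).
\]

\subsection{Asymptotic analysis.}

The large-$N$ analysis of \cite{FT1,FT2} starts from the exact formulas. As an illustration we recover the bulk regime; the edge and large deviation regimes are treated in \cite{FT2} and are not rederived here.

Let $N\to\infty$ with $M/N\to\mu>1$ and $N\delta\to4\gamma\in(0,\infty)$. By the Marchenko-Pastur theorem \cite{MP}, $\rho_N/N$ converges weakly to the density $p_{MP}(\lambda)=\sqrt{(\lambda-s_-)(s_+-\lambda)}/(2\pi\lambda)$ on $[s_-,s_+]$, where $s_\pm=(\sqrt\mu\pm1)^2$. Putting $\theta=y/N$ in Eq.(\ref{K}), we have for $\lambda>0$
\[
\frac{p(\lambda)}{\rho_N(\lambda)}=\sqrt{\frac{\lambda}{\pi N\sinh\delta}}\;e^{-\frac{M+N-1}2\delta}
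\int_{-\infty}^\infty\exp\left[\frac{\nu y}N-N\lambda\,\frac{\cosh(y/N)-\cosh\delta}{2\sinh\delta}\right]dy .
\]
The exponent tends to $(\mu-1)y/2-\lambda y^2/(16\gamma)+\lambda\gamma$, and $\cosh\theta\ge1+\theta^2/2$ provides a Gaussian majorant. So the ratio tends to $2\exp[-\gamma(\lambda-s_-)(s_+-\lambda)/\lambda]$, uniformly on a compact interval $J\subset(0,\infty)$ that contains $[s_-,s_+]$ in its interior.

The left-hand side of Eq.(\ref{secular}) is strictly convex away from its poles, so an interval with $m$ poles contains at most $2m+2$ roots. The mean number of multipliers outside $J$ is thus $o(N)$, and
\be
\lim_{N\to\infty}\frac{\E\,{\cal N}_{st}(\R)}N=2\int_{s_-}^{s_+}p_{MP}(\lambda)\,e^{-\frac\gamma\lambda(\lambda-s_-)(s_+-\lambda)}\,d\lambda ,
\ee
which is the bulk formula of \cite{FT1}.

\subsection{Open questions}

The argument above concerns first moments. It would be interesting to know (i) whether a change of variables involving two residuals gives the variance of ${\cal N}_{st}$, and (ii) whether the law of the minimal loss at finite $N$ also has a closed form. The index does not settle the second question, since a local minimum with $\lambda>0$ need not be global.

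\end{document}
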